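\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}

\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\lead}{\texttt{Leader-Sample}\xspace}
\newcommand{\prune}{\texttt{Prune}\xspace}
\newcommand{\fix}{\texttt{Fix}\xspace}
\newcommand{\rel}{\texttt{Relax}\xspace}
\newcommand{\round}{\texttt{Round}\xspace}
\newcommand{\mapkm}{\texttt{Scalable-kMedian}\xspace}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}

\title{A $(2+\eps)$-Approximation for Metric $k$-Median in a Constant Number of\\ MapReduce Rounds, with Memory Independent of $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

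\begin{abstract}
In the metric $k$-median problem we are given the distances between $n$ points, and we choose $k$ of the points as centers. Ene, Im and Moseley gave a constant factor approximation that runs in $O(1/\delta)$ MapReduce rounds on machines with memory $O(k^2n^\delta)$. We give a randomized $(2+\eps)$-approximation that, for fixed $\eps$, also runs in $O(1/\delta)$ rounds and needs memory only $O(n^\delta)$ per machine, however large $k$ is. It opens at most $k$ centers, works in every metric, and uses total memory nearly linear in the input size. The algorithm samples a set of leaders, uses them to solve a relaxation in a constant number of iterations, and rounds the result. Sampling and rounding each lose a factor of two, and we show that the two losses do not multiply. We also show that the ratio is optimal under the one-versus-two cycles conjecture: with this memory, a $(2-\eps)$-approximation cannot be computed in $o(\log\log n)$ rounds.
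\end{abstract}

\section{Introduction}

Clustering is often applied to data that is spread over many machines. In MapReduce, and in the massively parallel computation (MPC) model that abstracts it, the main costs are the number of communication rounds and the memory of one machine. Ene, Im and Moseley \cite{EIM} showed that a constant number of rounds is enough to approximate $k$-median, provided that one machine can hold a summary of the data. Such a summary has at least $k$ points. It is therefore natural to ask how well one can cluster in a constant number of rounds when no machine can even store the solution. This paper determines the answer, assuming the standard hardness conjecture of the model.

\smallskip\noindent\textbf{Problem:}
We study the $k$-median problem as it is posed in \cite{EIM}. The input is a set $V$ of $n$ points, a metric $d$ on $V$, and an integer $1\le k<n$. For $S\subseteq V$ let $d(x,S)=\min_{y\in S}d(x,y)$ and $\cost(S)=\sum_{x\in V}d(x,S)$. We want a set of at most $k$ centers of minimum cost, and $\opt$ denotes this minimum. Every point of $V$ may be a center. Our algorithm depends on this, and the guarantee is not claimed for the variant in which centers must come from a separate list of facilities.

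\smallskip\noindent\textbf{Input Representation:}
As in \cite{EIM}, all $\Theta(n^2)$ distances are given explicitly and each takes $O(\log n)$ bits. We take the distances between distinct points to be positive integers bounded by a polynomial in $n$. Memory is measured in words of $O(\log n)$ bits. An event holds with high probability (w.h.p.) if its probability is $1-O(1/n)$.

\smallskip\noindent\textbf{Contributions:}
Our main result is the following.

\begin{theorem}\label{thm:main}
For all constants $\eps,\delta\in(0,1)$ there is a randomized MapReduce algorithm that, for every $k$, returns w.h.p.\ at most $k$ centers of cost at most $(2+\eps)\opt$. It runs in $\mathrm{poly}(1/\eps)/\delta$ rounds and uses memory $O(n^\delta)$ per machine, total memory $O(n^2\log^3 n)$, and polynomial time. The constants in the memory bounds depend on $\eps$.
\end{theorem}

The $k$-median theorem of \cite{EIM} needs memory $O(k^2n^\delta)$ and has ratio $10\alpha+3$, where $\alpha$ is the ratio of a sequential algorithm. Theorem~\ref{thm:main} improves both bounds. We do not treat the $k$-center problem, which is also studied there.

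The \emph{one-versus-two cycles conjecture} (see \cite{GKU}) states that, for every constant $\delta<1$, polynomially many machines with memory $O(N^\delta)$ cannot distinguish one cycle of length $N$ from two cycles of length $N/2$ with probability $2/3$ in $o(\log N)$ rounds. Under this conjecture the number $2$ cannot be lowered.

\begin{theorem}\label{thm:lower}
Assume the one-versus-two cycles conjecture and fix $\eps,\delta\in(0,1)$. No algorithm with polynomially many machines of memory $O(n^\delta)$ computes a $(2-\eps)$-approximation for $k$-median with probability at least $1/2$ in $o(\log\log n)$ rounds. This holds even if all distances are $1$ or $2$.
\end{theorem}

\smallskip\noindent\textbf{Adapting Existing Algorithms to MapReduce:}
One approach is to collect a sample or a coreset on one machine \cite{EIM,Chen,BEL}. This needs memory $\Omega(k)$. Moreover, restricting the centers to the sample can double the cost, so running an $\alpha$-approximation on the sample guarantees only about $2\alpha$. Another approach is to parallelize one of the sequential $(2+\eps)$-approximations \cite{CGLSS,BGHLWW}. These rely on a long greedy process or on an optimal solution of a linear program, and they need a further sequential procedure to meet the bound of $k$ exactly.

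We use the sample only to organize the search for centers. If $a$ is the sampled point nearest to an optimal center $o$, then most points $x$ in the cluster of $o$ have $d(x,a)\le 2d(x,o)$. We charge $x$ the \emph{larger} of $d(x,a)$ and $2d(x,o)$. The first term limits the number of choices that affect $x$, which lets a gradient method converge in a constant number of steps. The second term pays for the rounding. Since we take a maximum, the factor two is paid once.

\smallskip\noindent\textbf{Related Work:}
Mazzetto, Pietracaprina and Pucci \cite{MPP} obtain ratio $\alpha+\eps$ with memory that grows with $k$ and exponentially with the doubling dimension. Work on memory independent of $k$ has concentrated on Euclidean inputs. Czumaj et al.\ \cite{CGJKV} gave a constant approximation in constant rounds with $(1+\eps)k$ centers. Cohen-Addad, Kuhn and Parsaeian \cite{CKP} gave a constant approximation for $k$-means with $k$ centers in $O(\log\log n\log\log\log n)$ rounds. The closest result to ours is due to Czumaj, Jiang, Jin, Lou and Wang \cite{CJJLW}, who obtain ratio $\delta^{-O(1/\delta)}$ with $k$ centers in $O(\delta^{-2})$ rounds. Their input is a list of coordinates and their total memory is $\tilde O(n^{1+\delta})$, which is smaller than ours. Sequentially, ratio $2+\eps$ was first reached in \cite{CGLSS}, and recent preprints go below $2$ \cite{Buhai,OpenAI}.

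Several of our ingredients come from earlier work. The radii are those of Mettu and Plaxton \cite{MP}. Combining local minima with sampling proportional to these radii follows \cite{CGJKV}, and sampling proportional to distance goes back to Meyerson \cite{Meyerson}. The inequality $d(x,a)\le2d(x,o)$ is the one that holds for the ``satisfied'' points of \cite{EIM}. Grouping candidate centers by a nearby leader appears in \cite{CGKLL}. Treating separately the instances that are sensitive to the number of centers follows \cite{LS,CGLSS}. We use the online gradient method of Zinkevich \cite{Zinkevich}. Our rounding procedure is a version of the one of Byrka, Guo, Hu, Li, Wan and Wang \cite{BGHLWW}; the potential function and the idea of opening facilities of high degree are theirs. The lower bound is in the spirit of the graphs of Kuhn, Moscibroda and Wattenhofer \cite{KMW} and the reductions of Ghaffari, Kuhn and Uitto \cite{GKU}.

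\subsection{MapReduce Overview}

We use the model of Karloff, Suri and Vassilvitskii \cite{KSV}. In a round, every machine computes on its own data and then exchanges messages with other machines. It stores, sends and receives $O(n^\delta)$ words. The input and the output are distributed over the machines.

Goodrich, Sitchinava and Zhang \cite{GSZ} show that sorting and prefix sums on $N$ records take $O(\log_s N)$ rounds w.h.p., with memory $s$ per machine and linear total memory. For our tables this is $O(1/\delta)$ rounds. Within the same bound we can sum or minimize over the records with a common key, and copy a value to all records with a given key. We call these \emph{table operations}.

\section{Algorithms}

We prove the ratio $2+228\eps$, and Theorem~\ref{thm:main} follows by rescaling $\eps$. Assume that $1/\eps$ is a power of two and $\eps\le2^{-10}$. We write $z^+=\max\{z,0\}$ and $B(x,s)=\{y: d(x,y)\le s\}$. The distance to the empty set is $\infty$.

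The algorithm guesses two powers of two, $Z$ and $K$. The number $Z$ estimates $\opt$. The number $K$ measures how many optimal clusters are not well separated from the others. We use the parameters
\[
\lambda=Z/K,\qquad \sigma=\eps K/32,\qquad \rho=\eps^5,\qquad \beta=\eps^{-23},\qquad W=\beta^3,\qquad T=\beta^{10}.
\]
No attempt is made to optimize them. We first sample at most $k+O(K/\eps^3)$ leaders. If $K$ is bounded by a constant, we delete the few surplus leaders directly. Otherwise there is a good solution with only $k-4\sigma$ centers, and we spend the $4\sigma$ spare centers on making the problem easy to solve in parallel. We describe the subroutines sequentially and then give their MapReduce implementation.

\subsection{Sampling Sequentially}

Let $g_x(s)=\sum_{y\in V}(s-d(x,y))^+$. This function is continuous and strictly increasing for $s\ge0$. The \emph{radius} of $x$ at price $\lambda$ is the number $r_x$ with $g_x(r_x)=\lambda$.

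\begin{algorithm}[H]\caption{\lead}
\begin{algorithmic}[1]
\STATE Order the points by increasing radius, breaking ties by index.
\STATE Let $A$ be the set of points $x$ that come first in $B(x,4r_x)$. Call them \emph{anchors}.
\STATE Let $u_x=\min\{r_x,d(x,A)\}$. Sample each $x$ independently with probability $\min\{1,u_x/(\eps^2\lambda)\}$.
\STATE Return the set $L$ of anchors and sampled points. Call them \emph{leaders}.
\end{algorithmic}
\end{algorithm}

\subsection{Selecting the Centers Sequentially}

Suppose that $|L|>k$. Assign every point to a nearest leader, and let $V_a$ be the set assigned to $a$. Put $w(a)=|V_a|$ and $\kappa(a)=\sum_{x\in V_a}d(x,a)$. Let $\nu(a)$ be a nearest leader other than $a$, and let $\sep(a)=d(a,\nu(a))$. The following subroutine is used when $K$ is small.

\begin{algorithm}[H]\caption{\prune}
\begin{algorithmic}[1]
\STATE Put each leader in $M$ independently with probability $\eps$. Abort if $M=L$ or $|M|<|L|-k$.
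\STATE For $a\in M$ let $\loss(a)=\sum_{x\in V_a}\big(d(x,L\setminus M)-d(x,a)\big)$.
\STATE Return $L$ without the $|L|-k$ members of $M$ of smallest loss.
\end{algorithmic}
\end{algorithm}

When $K$ is large, we split $L$ into a set $P$ of permanent centers and a set $U$ of undecided leaders. We also give every point a \emph{cap} $D_x$, which will bound its distance to the final solution. Let $\theta_a$ be the least power of two that is at least $8Z/(\sigma w(a))$. For the current $P$ and $U$, and for $x\in V_a$, define
\[
D_x=\min\{d(x,P),\ d(x,a)+\theta_a\},\qquad N_x=|\{b\in U: d(x,b)<d(x,P)\}|.
\]

\begin{algorithm}[H]\caption{\fix}
\begin{algorithmic}[1]
\STATE Let the \emph{pool} be the $\min\{|L|,K/\eps^{10}\}$ leaders with smallest $w(a)\sep(a)$.
\STATE Let $U_0$ consist of the pool and all leaders with $\kappa(a)>\eps^4\lambda$.
\STATE \emph{Pin} each leader independently with probability $\rho$. Let $U$ be the set of unpinned members of $U_0$, and let $P=L\setminus U$.
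\STATE Simultaneously move to $P$ all $a\in U$ with $\sum_{x\in V}(D_x-d(x,a))^+>\beta Z/\sigma$. Update $D_x$ and $N_x$.
\STATE Let $m=k-2\sigma-|P|$. Abort if $m<0$ or $\sum_xN_x>\beta n$.
\end{algorithmic}
\end{algorithm}

A \emph{pair} $e=(a,f)$ consists of a leader $a$ and an arbitrary point $f\in V$. Its cost for $x$ is
\[
c(x,e)=\max\{d(x,a),\ 2d(x,f)\}.
\]
A \emph{plan} $\Pi$ is a multiset of pairs. Its cost and its capped cost are
\[
c(\Pi)=\sum_x\min_{e\in\Pi}c(x,e),\qquad c_D(\Pi)=\sum_x\min\Big\{D_x,\ \min_{e\in\Pi}c(x,e)\Big\}.
\]
A plan is \emph{admissible} if it has at most $m$ pairs, all its leaders lie in $U$, and no leader occurs in more than $W$ pairs. Let $G_x$ be the least power of two that is at least $W(N_x+1)$.

\begin{algorithm}[H]\caption{\rel}
\begin{algorithmic}[1]
\STATE Set $\alpha_x=0$ and $\eta_x=D_x/(G_x\sqrt T)$ for every $x$.
\FOR{$i=1$ to $T$}
\STATE Define the gain of a pair $e$ as $\sum_x(\alpha_x-c(x,e))^+$. For each $a\in U$, list $W$ copies of a pair of largest gain with leader $a$. Let $\Pi_i$ consist of the $m$ listed pairs of largest gain.
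\STATE For every $x$, add $\eta_x\big(1-|\{e\in\Pi_i:c(x,e)<\alpha_x\}|\big)$ to $\alpha_x$ and project the result onto $[0,D_x]$.
\ENDFOR
\STATE Return the multiset $X$ that has one copy of $f$ for each pair $(a,f)$ in $\Pi_1,\dots,\Pi_T$.
\end{algorithmic}
\end{algorithm}

Each copy in $X$ stands for a fraction $1/T$ of a center. The last subroutine rounds this fractional solution.

\begin{algorithm}[H]\caption{\round}
\begin{algorithmic}[1]
\STATE Set $S=\emptyset$, $p=T^{-7}$, $J=T^7$ and $H=T^{10}$.
\FOR{$J$ iterations, stopping early if fewer than $T$ copies remain}
\STATE For each remaining copy $f$, let $Q(f)$ be the $T$ remaining copies nearest to $f$, including $f$. For $g\in Q(f)$ call $(f,g)$ a \emph{slot} of $f$.
\STATE Call $g$ a \emph{hub} if it lies in more than $H$ of the sets $Q(f)$. Add all hubs to $S$.
\STATE Give each non-hub $g$ one coin, shared by all slots $(f,g)$. If $g$ is a hub, give each slot $(f,g)$ its own coin. Toss the coins independently, with probability $p$ of heads.
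\STATE Add to $S$ every non-hub whose coin shows heads. Delete every copy that has a slot showing heads.
\ENDFOR
\STATE Add all remaining copies to $S$ and return $S$.
\end{algorithmic}
\end{algorithm}

\subsection{MapReduce Algorithm}

\begin{algorithm}[H]\caption{One trial of \mapkm with guesses $Z,K$}
\begin{algorithmic}[1]
\STATE Run \lead. If $|L|\le k$, return $L$.
\STATE If $K\le T^{31}$, return the result of \prune.
\STATE Run \fix, \rel and \round.
\STATE Return $P\cup S\cup\{a\in L: d(a,P\cup S)>\theta_a\}$.
\end{algorithmic}
\end{algorithm}

The guesses range over the powers of two with $1\le Z\le 2n\max_{x,y}d(x,y)$ and $1\le K\le16Z$. There are $O(\log^2n)$ of them. The first proposition below is proved in Section~\ref{sec:analysis}.

\begin{proposition}\label{prop:success}
There is a $\gamma>0$, depending only on $\eps$, such that for one of the guesses a trial returns at most $k$ centers of cost at most $(2+228\eps)\opt$ with probability at least $\gamma$.
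\end{proposition}

\begin{proposition}\label{prop:resources}
A trial consists of $\mathrm{poly}(1/\eps)$ table operations on $\mathrm{poly}(1/\eps)\,n^2$ records.
\end{proposition}

\begin{proof}
The radius $r_x$ is the minimum over $i\ge1$ of $(\lambda+s_i)/i$, where $s_i$ is the sum of the $i$ smallest distances from $x$. It is found by sorting and prefix sums. The other steps of \lead, \prune and \fix, and the last line of a trial, are a constant number of sums, minima and sorts on the distance table.

In \rel we have $\alpha_x\le D_x\le d(x,P)$, so $x$ contributes to the gain of $(a,f)$ only if $a$ is counted in $N_x$. Hence there are at most $n\sum_xN_x\le\beta n^2$ relevant triples $(x,a,f)$, and an iteration takes a constant number of operations on them and on the list of pairs. All $\theta_a$ and $G_x\sqrt T$ are powers of two, so the numbers being added are dyadic rationals with $O(\log n)$ bits. Finally $|X|\le nT$, and an iteration of \round takes a constant number of operations on the distances between copies. There are at most $T+J$ iterations in all.
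\end{proof}

The algorithm \mapkm runs $\lceil\gamma^{-1}\ln n\rceil$ independent trials for every guess, all in parallel. It returns the cheapest result that has at most $k$ centers. The two propositions give Theorem~\ref{thm:main}.

\section{Analysis}\label{sec:analysis}

\subsection{Subroutine: Leader-Sample}

Fix an optimal set $O$ of $k$ centers and assign every point to a nearest one. Let $C(o)$ be the cluster of $o\in O$ and let $\opt_o=\sum_{x\in C(o)}d(x,o)$. Since $g_y(s+d(x,y))\ge g_x(s)$, we have $|r_x-r_y|\le d(x,y)$, and hence also $|u_x-u_y|\le d(x,y)$. Since $\sum_{x\in C(o)}(r_o-d(x,o))\le g_o(r_o)$, at every price $\lambda$ we have
\begin{equation}\label{eq:size}
|C(o)|\,r_o\le\lambda+\opt_o .
\end{equation}

Call $o$ \emph{crowded} at a given price if another center of $O$ lies within distance $12r_o$ of it. We now fix the guesses. Let $\opt\le Z<2\opt$. Let $K\ge1$ be the least power of two for which at most $K$ centers are crowded at price $Z/K$. A radius never exceeds the price, so no center is crowded at price $1/16$. Thus $K\le16Z$.

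Call $o$ \emph{regular} if it is not crowded at price $\lambda=Z/K$ and $\opt_o\le\eps\lambda$. At most $K+K/\eps\le2K/\eps$ centers are irregular.

\begin{lemma}\label{lem:anchors}
$|A|\le k+K$.
\end{lemma}

\begin{proof}
If an anchor $a$ precedes an anchor $b$, then $d(a,b)>4r_b\ge2r_a+2r_b$. So the balls $B(a,2r_a)$, $a\in A$, are disjoint, and at most $k$ of them meet $O$. If $B(a,2r_a)$ misses $O$, every point of $B(a,r_a)$ is at distance at least $r_a$ from $O$. These points contribute at least $g_a(r_a)=\lambda$ to $\opt$. This happens for at most $\opt/\lambda\le K$ anchors.
\end{proof}

The anchors already serve the regular clusters almost optimally.

\begin{lemma}\label{lem:regular}
If $o$ is regular, there is an anchor $a\in C(o)$ with $d(a,o)\le2\eps r_o$ and $\sum_{x\in C(o)}d(x,a)\le(1+4\eps)\opt_o$.
\end{lemma}

\begin{proof}
Since $o$ is not crowded, $B(o,6r_o)\subseteq C(o)$. Let $a$ be the first point of $B(o,5r_o)$. Then $r_a\le r_o$ and $B(a,r_a)\subseteq C(o)$, so
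\[
\sum_{x\in C(o)}(r_a-d(x,a))^+=\lambda\ge\sum_{x\in C(o)}(r_a-d(x,o))^+ .
\]
Equivalently,
\begin{equation}\label{eq:trunc}
\sum_{x\in C(o)}\min\{r_a,d(x,a)\}\le\sum_{x\in C(o)}\min\{r_a,d(x,o)\}.
\end{equation}
The function $\min\{r_a,d\}$ is a metric, and $\lambda\le|C(o)|r_a$. Therefore
$|C(o)|\min\{r_a,d(a,o)\}\le2\opt_o\le2\eps|C(o)|r_a$, which gives $d(a,o)\le2\eps r_a$. It follows that $B(a,4r_a)\subseteq B(o,5r_o)$, so $a$ is an anchor.

If $d(x,a)>r_a$, then $d(x,o)\ge r_a/2$ and so $d(a,o)\le4\eps\, d(x,o)$. Hence every $x$ satisfies $(d(x,a)-r_a)^+\le(d(x,o)-r_a)^++4\eps\, d(x,o)$. Sum this over $C(o)$ and add (\ref{eq:trunc}).
\end{proof}

The irregular clusters are served by the sample. Let $Y_o=\sum_{x\in C(o)}(d(o,L)-d(x,o))^+$.

\begin{lemma}\label{lem:excess}
$\Ex[Y_o]\le2\eps^2\lambda+\eps^2\opt_o$ for every $o\in O$.
\end{lemma}

\begin{proof}
Call $\sum_{y\in I}u_y$ the mass of a set $I$. A set of mass $\mu$ contains no leader with probability at most $\exp(-\mu/(\eps^2\lambda))$. If $s\le u_z$, then $u_y\ge s-d(z,y)$ for all $y$, so $B(z,s)$ has mass at least $g_z(s)$.

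Write $\tau=d(o,L)$ and $r=r_o$. If $\tau\le r$ then $\tau\le u_o$, because $A\subseteq L$. With (\ref{eq:size}) this gives
\[
Y_o\le g_o(\min\{\tau,u_o\})+(\lambda+\opt_o)\,\frac\tau r\,\mathbf 1[\tau>r].
\]
For $s\le u_o$ we have $\Pr[\tau>s]\le\exp(-g_o(s)/(\eps^2\lambda))$. So the first term is dominated by an exponential variable of mean $\eps^2\lambda$. We also get $\Pr[\tau>r]\le e^{-1/\eps^2}$, since this event is impossible unless $u_o=r$.

We claim that $\Pr[\tau>7ir]\le e^{-i/\eps^2}$ for every integer $i\ge1$. We may assume $d(o,A)>7ir$. Walk from $o$, always moving from the current point $x$ to the first point of $B(x,4r_x)$. The walk ends at an anchor. The radii along it are at most $r$, so its steps have length at most $4r$. For $0\le j<i$ it therefore visits a point $z_j$ with $7jr\le d(o,z_j)\le(7j+4)r$. Then $d(z_j,A)>3r$, so $u_{z_j}=r_{z_j}$ and $B(z_j,r_{z_j})$ has mass at least $\lambda$. These $i$ balls are disjoint and lie in $B(o,7ir)$, which proves the claim. Consequently
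\[
\Ex\Big[\frac\tau r\,\mathbf 1[\tau>r]\Big]\le7e^{-1/\eps^2}+7\sum_{i\ge1}e^{-i/\eps^2}\le\eps^2. \qedhere
\]
\end{proof}

The next theorem is what the other subroutines need from \lead. A leader is \emph{unused} by a plan if it is not the first entry of any of its pairs. Let $q=14K/\eps^3$.

\begin{theorem}\label{thm:plan}
With probability at least $1/2$ there is a plan $\Pi^*$ with at most $k-\lfloor\eps K/8\rfloor$ pairs and at most $q$ unused leaders, such that $c(\Pi^*)\le2\opt+76\eps Z$.
\end{theorem}

\begin{proof}
A regular cluster has $\sum_{x\in C(o)}u_x\le2\opt_o$ by Lemma~\ref{lem:regular}. Any cluster has $\sum_{x\in C(o)}u_x\le\sum_{x\in C(o)}(r_o+d(x,o))\le\lambda+2\opt_o$. Hence $\sum_xu_x\le2Z+2Z/\eps\le3Z/\eps$ and $\Ex|L\setminus A|\le3K/\eps^3$. By Lemma~\ref{lem:excess}, the sum of $Y_o$ over the irregular centers has mean at most $5\eps Z$. By Markov's inequality, with probability at least $1/2$ this sum is at most $20\eps Z$ and $|L\setminus A|\le12K/\eps^3$. Assume both bounds.

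We choose one pair $e_o$ for each $o\in O$ and charge $c(x,e_o)$ to each $x\in C(o)$. For regular $o$ let $e_o=(a,a)$, where $a$ is the anchor of Lemma~\ref{lem:regular}. For irregular $o$ let $e_o=(a,o)$, where $a$ is a leader nearest to $o$. In the second case
\[
c(x,e_o)\le\max\{d(x,o)+d(o,L),\ 2d(x,o)\}=2d(x,o)+(d(o,L)-d(x,o))^+ .
\]
So the total charge is at most $2\opt+8\eps Z+20\eps Z$.

Next we remove $t=\lfloor\eps K/8\rfloor$ pairs. Suppose $t\ge1$. By the minimality of $K$, more than $K/2$ centers are crowded at price $2\lambda$. For such a center $o$, let $o'$ be a nearest other center. Color $O$ red and blue uniformly at random, and keep the crowded centers $o$ with $o$ red and $o'$ blue. Some coloring keeps at least $K/8$ of them. Among these, remove the pairs of the $t$ centers with smallest $\opt_o$. Their values $\opt_o$ sum to at most $\eps Z$.

If $e_o$ is removed, we send each $x\in C(o)$ to $e_{o'}$, which is still present. If $o'$ is regular, then $d(x,o')>6r_{o'}$, and Lemma~\ref{lem:regular} gives $c(x,e_{o'})\le3d(x,o')$. If $o'$ is irregular, then $d(o',L)\le d(x,o')+d(x,L)$ gives $c(x,e_{o'})\le2d(x,o')+d(x,L)$. The old charge of $x$ was at least $d(x,L)$, so it rises by at most $3d(x,o')$. By (\ref{eq:size}) at price $2\lambda$, the rise over $C(o)$ is at most $3\opt_o+36(2\lambda+\opt_o)$. The total rise is at most $39\eps Z+72\lambda t\le48\eps Z$.

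Finally, distinct regular centers have distinct anchors, so at least $k-2K/\eps-t$ leaders are used. By Lemma~\ref{lem:anchors}, $|L|\le k+K+12K/\eps^3$. Hence at most $q$ leaders are unused.
\end{proof}

From now on we fix $L$ and $\Pi^*$ as in Theorem~\ref{thm:plan}. Since $c(x,(a,f))\ge d(x,a)$, we have
\begin{equation}\label{eq:L}
\sum_{a\in L}\kappa(a)=\cost(L)\le c(\Pi^*)\le2\opt+76\eps Z\le3Z .
\end{equation}
This settles the case $|L|\le k$, so we assume $|L|>k$.

\subsection{Subroutine: Prune}

\begin{lemma}\label{lem:prune}
With probability at least $\frac12(\eps/2)^q$, \prune returns $k$ centers of cost at most $(1+4\eps)c(\Pi^*)$.
\end{lemma}

\begin{proof}
Extend the set of used leaders to a set $S^*\subseteq L$ of size $k$, and let $R=L\setminus S^*$. Then $\cost(S^*)\le c(\Pi^*)$ and $|R|\le q$. Condition on the event that every $a\in R$ lies in $M$, while a fixed nearest point of $S^*$ to $a$ does not. This event has probability at least $(\eps/2)^q$. On it, \prune does not abort, and its result costs at most
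\[
\cost(L)+\sum_{a\in R}\loss(a)=\cost(S^*)+\sum_{a\in R}\sum_{x\in V_a}\big(d(x,L\setminus M)-d(x,S^*)\big).
\]
Each term of the double sum is nonnegative, because $L\setminus M\subseteq S^*$. It is at most $2d(x,S^*)$, because
\[
d(x,L\setminus M)\le d(x,a)+d(a,S^*)\le2d(x,a)+d(x,S^*)\le3d(x,S^*).
\]
It is zero unless the point of $S^*$ nearest to $x$ lies in $M$, which has conditional probability at most $\eps$. So the double sum has mean at most $2\eps\,\cost(S^*)$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Subroutine: Fix}

For \fix, \rel and \round we have $K>T^{31}$. Then $\sigma\ge T^{30}$ is an integer and $|\Pi^*|\le k-4\sigma$. Making a used leader permanent does no harm, since it can replace its own pairs. The difficulty is that some unused leaders also become permanent. We compensate for most of them by closing members of the pool.

\begin{lemma}\label{lem:fix}
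With probability at least $\rho/8$, \fix does not abort, $m\le\beta\sigma$, $\sum_x(N_x+1)D_x\le\beta Z$, and there is an admissible plan $\Pi^\circ$ with $c_D(\Pi^\circ)\le2\opt+111\eps Z$.
\end{lemma}

\begin{proof}
Let $R$ be the set of leaders unused by $\Pi^*$. By (\ref{eq:L}), $|U_0|\le K/\eps^{10}+3K/\eps^4\le1.5K/\eps^{10}\le\beta\sigma$. Since $|L|>k$, we always have $k-|P|<|U|\le\beta\sigma$. Until the last paragraph of the proof, $P$, $U$, $D_x$ and $N_x$ refer to the state after line~3. Line~4 can only decrease $D_x$ and $N_x$.

\emph{The random choices.} For $x\in V_a$ we have $D_x\le D_x^0:=d(x,a)+\theta_a\mathbf 1[a\in U_0]$. These upper bounds do not depend on the pinning, and
\[
\sum_xD_x^0\le3Z+16Z|U_0|/\sigma\le3Z+768Z/\eps^{11}\le Z/\eps^{12}.
\]
List the leaders by distance from $x$. Those counted in $N_x$ precede the first pinned leader, so $\Ex[N_x+1]\le1/\rho$. By Markov's inequality, each of the bounds
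\[
\sum_x(N_x+1)D_x\le\beta Z,\qquad\sum_xN_x\le\beta n
\]
fails with probability at most $\eps^6\le\rho/8$. The number of pinned members of $R$ has mean and variance at most $\rho q\le\sigma/2$. So it exceeds $\sigma$ with probability at most $2/\sigma\le\rho/8$. Call a member $b$ of the pool \emph{closable} if $b$ is not pinned and $\nu(b)$ is pinned. The closable fraction of the pool has mean $\rho(1-\rho)$, so it is at least $\rho/4$ with probability at least $\rho/2$. All four good events hold together with probability at least $\rho/8$, and we assume that they do.

\emph{The exchange.} Delete from $\Pi^*$ the pairs whose leaders lie in $P$, and call the result $\Pi$. With $R_1=R\setminus U_0$ we have
\[
|P|+|\Pi|\le|\Pi^*|+|R\cap P|\le k-3\sigma+|R_1|.
\]
Let $c'(x)=\min\{d(x,P),\min_{e\in\Pi}c(x,e)\}$, and assign $x$ to a center or pair that attains this minimum. No point pays more than it did in $\Pi^*$. If $a\in R_1$, a point $x\in V_a$ paid at least $d(x,L\setminus\{a\})\ge\sep(a)-d(x,a)$ in $\Pi^*$, and it now pays at most $d(x,a)$. Also $\kappa(a)\le\eps^4\lambda$ for $a\in R_1$, and $2q\eps^4\lambda=28\eps Z$. Hence
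\begin{equation}\label{eq:exchange}
\sum_xc'(x)\le c(\Pi^*)-\sum_{a\in R_1}w(a)\sep(a)+28\eps Z.
\end{equation}

Suppose $R_1\ne\emptyset$. Then the pool has $K/\eps^{10}$ members, so at least $K/(4\eps^5)-q\ge q/\eps$ closable leaders lie outside $R$. Each such leader $b$ has a pair in $\Pi$. Let $h(b)$ be the sum of $c'(x)$ over the points assigned to pairs with leader $b$. Choose the $|R_1|\le q$ such leaders with smallest $h(b)$. Their values $h(b)$ sum to at most $3\eps Z$.

For each chosen $b$, delete its pairs and send their points to $\nu(b)\in P$. Such a point $x$ has $c'(x)\ge d(x,b)$, so its cost rises by at most $\sep(b)$. If $x\notin V_b$, then $\sep(b)\le d(x,b)+d(x,L)\le2c'(x)$. Thus closing $b$ costs at most $w(b)\sep(b)+2h(b)$. Since $b$ is in the pool and $R_1$ is disjoint from the pool, $w(b)\sep(b)\le w(a)\sep(a)$ for all $a\in R_1$. By (\ref{eq:exchange}) and $D_x\le d(x,P)$, we now have
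\[
|P|+|\Pi|\le k-3\sigma,\qquad c_D(\Pi)\le c(\Pi^*)+34\eps Z .
\]
If $R_1=\emptyset$, these bounds hold without any exchange.

\emph{Multiplicities.} We have $\sum_{a\in U}\sum_x(D_x-d(x,a))^+\le\sum_xN_xD_x\le\beta Z$. So line~4 moves at most $\sigma$ leaders to $P$, and afterwards $|\Pi|\le m\le\beta\sigma$. In particular $m\ge0$. Delete the pairs of the moved leaders; with the updated caps this does not increase $c_D$. At most $\beta\sigma/W$ of the other leaders have more than $W$ pairs. Deleting all pairs of one such leader $a$ increases $c_D$ by at most $\sum_x(D_x-d(x,a))^+\le\beta Z/\sigma$. Doing so for all of them costs at most $\beta^2Z/W\le\eps Z$ and leaves the required plan $\Pi^\circ$.
\end{proof}

We assume the conclusion of Lemma~\ref{lem:fix} in the next two subsections.

\subsection{Subroutine: Relax}

For a multiset $X$ and a number $b\ge0$, consider the numbers $2d(x,f)$ for $f\in X$ together with $T$ copies of $b$. Let $\Psi_x(X,b)$ be the average of the $T$ smallest of them.

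\begin{lemma}\label{lem:relax}
The output of \rel satisfies $|X|\le mT$ and $\sum_x\Psi_x(X,D_x)\le2\opt+112\eps Z$.
\end{lemma}

\begin{proof}
The size bound is immediate. Let $\phi_x(\alpha,\Pi)=\alpha-\sum_{e\in\Pi}(\alpha-c(x,e))^+$, and let $\alpha_x^i$ be the value of $\alpha_x$ at the start of iteration $i$. For $\alpha\le D_x$, the value $\phi_x(\alpha,\Pi)$ is at most $D_x$ and at most $c(x,e)$ for each $e\in\Pi$. The plan $\Pi_i$ has the largest total gain among admissible plans. Therefore
\begin{equation}\label{eq:best}
\sum_x\phi_x(\alpha_x^i,\Pi_i)\le\sum_x\phi_x(\alpha_x^i,\Pi^\circ)\le c_D(\Pi^\circ).
\end{equation}

Fix $x$. The function $\phi_x(\cdot,\Pi_i)$ is concave, and $s_i=1-|\{e\in\Pi_i:c(x,e)<\alpha_x^i\}|$ is a supergradient at $\alpha_x^i$. The leader of every pair counted here is counted in $N_x$, so $|s_i|\le G_x$. For every $\alpha\in[0,D_x]$ the update satisfies
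\[
(\alpha_x^{i+1}-\alpha)^2\le(\alpha_x^i-\alpha)^2-2\eta_xs_i(\alpha-\alpha_x^i)+\eta_x^2G_x^2 .
\]
Summing over $i$ and using concavity, we obtain
\begin{equation}\label{eq:regret}
\frac1T\sum_i\phi_x(\alpha,\Pi_i)\le\frac1T\sum_i\phi_x(\alpha_x^i,\Pi_i)+\frac{D_xG_x}{\sqrt T}.
\end{equation}
(If $D_x=0$, this is trivial.) Take for $\alpha$ the $T$-th smallest number in the definition of $\Psi_x(X,D_x)$. Since $c(x,(a,f))\ge2d(x,f)$,
\[
\Psi_x(X,D_x)=\alpha-\frac1T\sum_{f\in X}(\alpha-2d(x,f))^+\le\frac1T\sum_i\phi_x(\alpha,\Pi_i).
\]
Now sum (\ref{eq:regret}) over $x$ and apply (\ref{eq:best}). The error terms add up to at most $2W\beta Z/\sqrt T=2Z/\beta\le\eps Z$.
\end{proof}

\subsection{Subroutine: Round}

The first lemma adapts the potential argument of \cite{BGHLWW}. It matters to us that the caps enter with coefficient one.

\begin{lemma}\label{lem:roundcost}
For every $x$, $\Ex[\min\{D_x,d(x,S)\}]\le\Psi_x(X,D_x)+D_x/T^3$.
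\end{lemma}

\begin{proof}
At any time let $b=\min\{D_x,d(x,S)\}$ and $\Psi=\Psi_x(X',b)$, where $X'$ is the multiset of remaining copies. Adding points to $S$ never increases $\Psi$, and always $\Psi\le b\le D_x$. After the last line of \round we have $b\le\Psi$. Since $Jp^2T^4=T^{-3}$, it suffices to show that an iteration increases $\Psi$ by at most $p^2T^4D_x$ in expectation.

Consider the moment after the hubs are added to $S$. Write $d_f=d(x,f)$. Let $F$ be the $T$ nearest copies to $x$ among those with $2d_f<b$, or all of these if there are fewer. Put $h=|F|$ and $\Sigma=\sum_{f\in F}d_f$, so that $T\Psi=2\Sigma+(T-h)b$. No member of $F$ is a hub, since a hub $g$ has $d_g\ge b$.

Call a coin \emph{relevant} if it belongs to a slot of a member of $F$. There are at most $T^2$ relevant coins. If none shows heads, $\Psi$ does not increase. Two or more show heads with probability at most $p^2T^4$, and then $\Psi$ increases by at most $D_x$.

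Suppose exactly one relevant coin shows heads. If it is the coin of some $g\in F$, then $g$ joins $S$, and $T\Psi$ increases by at most $Td_g-T\Psi$. Otherwise, for each slot $(f,g)$ of this coin with $f\in F$, the copy $f$ is deleted and $g$ lies in $S$. Replacing the term $2d_f$ by the new value of $b$ increases $T\Psi$ by at most $\min\{b,d_g\}-2d_f$. All relevant coins are equally likely to be the only one showing heads. So it remains to prove that
\begin{equation}\label{eq:drift}
\sum_{g\in F}(Td_g-T\Psi)+\sum_{f\in F}\ \sum_{g\in Q(f)\setminus F}\big(\min\{b,d_g\}-2d_f\big)\le0 .
\end{equation}
Fix $f\in F$. We have $|Q(f)\setminus F|=T-h+|F\setminus Q(f)|$. Match each $g'\in F\setminus Q(f)$ to a different $g\in Q(f)\setminus F$. By the choice of $Q(f)$, $d(f,g)\le d(f,g')\le d_f+d_{g'}$, and so $d_g-2d_f\le d_{g'}$. The inner sum in (\ref{eq:drift}) is therefore at most $\Sigma+(T-h)(b-2d_f)$. Hence the left side of (\ref{eq:drift}) is at most
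\[
T\Sigma-h\big(2\Sigma+(T-h)b\big)+h\Sigma+(T-h)(hb-2\Sigma)=(h-T)\Sigma\le0. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:roundsize}
$|S|\le m+\sigma$ with probability at least $1-\eps/8$.
\end{lemma}

\begin{proof}
Recall that $|X|\le mT\le\beta\sigma T$. An iteration has at most $T|X|/H$ hubs. Over all iterations there are at most $\beta\sigma/T\le\sigma/4$ of them.

Let $\Phi$ be the number of heads shown so far by coins of non-hubs, plus $|X'|/T$. Initially $\Phi\le m$. In one iteration the expected number of such heads is at most $p|X'|$. Each copy has $T$ independent coins, so it is deleted with probability $1-(1-p)^T\ge pT-p^2T^2$. Thus $\Phi$ increases by at most $p^2T|X|$ in conditional expectation. Over $J$ iterations these increases sum to at most $\sigma/4$.

An iteration has at most $T|X|$ coins, and changing one of them changes $\Phi$ by at most $1+H/T\le H$. By the Efron--Stein inequality, the conditional variance of the increment is at most $H^2T|X|$. The centered increments are martingale differences, so their sum has variance at most $JH^2T|X|\le\beta\sigma T^{29}$. By Chebyshev's inequality, this sum exceeds $\sigma/4$ with probability at most $16\beta T^{29}/\sigma\le\eps/16$. Otherwise, line~6 adds at most $m+\sigma/2$ points in total.

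If the loop stops early, the last line adds fewer than $T\le\sigma/4$ points. The expected number of copies that survive $J$ executed iterations is at most $(1-p)^{TJ}|X|\le e^{-T}\beta\sigma T$. So the last line adds more than $\sigma/4$ points with probability at most $4\beta Te^{-T}\le\eps/16$.
\end{proof}

\subsection{Scalable-kMedian}

\begin{proof}[Proof of Proposition~\ref{prop:success}]
With probability at least $1/2$ the conclusion of Theorem~\ref{thm:plan} holds. If $|L|\le k$, the cost is bounded by (\ref{eq:L}). If $|L|>k$ and $K\le T^{31}$, then $q$ is bounded in terms of $\eps$. In that case Lemma~\ref{lem:prune} gives cost at most $2\opt+88\eps Z$, with probability bounded below in terms of $\eps$.

In the remaining case, the conclusion of Lemma~\ref{lem:fix} holds with probability at least $\rho/8$. Given this, let $Y=\sum_x\min\{D_x,d(x,S)\}$. Lemmas~\ref{lem:relax} and~\ref{lem:roundcost} give $\Ex[Y]\le2\opt+113\eps Z$. By Markov's inequality,
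\[
Y\le2\opt+114\eps Z\le3Z
\]
with probability at least $\eps/3$. By Lemma~\ref{lem:roundsize}, with probability at least $\eps/8$ this bound holds and also $|S|\le m+\sigma$.

The last line of the trial ensures that every leader $a$ has a center within distance $\theta_a$. So every $x$ has a center within distance $D_x$, and the returned set costs at most $Y$. If that line adds $a$, then every $x\in V_a$ satisfies
\[
\min\{D_x,d(x,S)\}=\min\{d(x,P\cup S),\ d(x,a)+\theta_a\}\ge\theta_a-d(x,a).
\]
Thus $V_a$ contributes at least $w(a)\theta_a\ge8Z/\sigma$ to $Y+\cost(L)\le6Z$. Hence at most $\sigma$ leaders are added, and the number of centers is at most $|P|+m+2\sigma=k$.

In all cases the cost is at most $2\opt+114\eps Z\le(2+228\eps)\opt$.
\end{proof}

\section{Lower Bound}

We now prove Theorem~\ref{thm:lower}. We build an instance with two kinds of points that look alike up to distance $h$, although a good solution must prefer one kind. An algorithm that tells them apart can then follow $h$ pointers at once. Fix $M=\lceil15/\eps\rceil$ and an integer $h\ge2$. The notation in this section is independent of the previous ones.

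\subsection{The Instance}

\begin{lemma}\label{lem:gadget}
There is an explicit graph $\Gamma$ on $2^{O(h^3\log h)}$ vertices, with nonempty vertex sets $F^+$ and $F^-$, such that the following hold.
\begin{enumerate}
\item The balls of radius $h$ around the vertices of $F^+\cup F^-$ are isomorphic rooted trees.
\item Take $t$ disjoint copies of $\Gamma$ and let $k=t|F^+|$. Put adjacent vertices at distance $1$ and other pairs at distance $2$. Then every set of at most $k$ centers contains at most a fraction $1/M$ of the copies of vertices of $F^-$. Every $(2-\eps)$-approximate solution contains at least a fraction $6/M$ of the copies of vertices of $F^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first build a bipartite multigraph with classes $E_1,\dots,E_h,E_\infty$ on one side and $F_1,\dots,F_{h+1}$ on the other. Let $a_i=(M^2h)^{h+1-i}$ for $0\le i\le h+1$. A vertex of $E_j$ has $\deg(j,i)$ edges to $F_i$, where
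\[
\deg(j,i)=\begin{cases}a_i&\text{if }i\le j-2,\\ a_{j-1}+a_j+\dots+a_{h+1}&\text{if }i=j,\\ 0&\text{otherwise.}\end{cases}
\]
Let $\mu_j=1$ for $j\le h$ and $\mu_\infty=Mh$. Put $c_i=\sum_j\mu_j\deg(j,i)$ and $\Delta=\prod_ic_i$. Let $|E_j|=\mu_j\Delta$ and $|F_i|=c_i$, and spread the edges between $E_j$ and $F_i$ evenly over $F_i$. Every vertex of every $F_i$ then has degree $\Delta$. The number of edges is $2^{O(h^2\log h)}$.

For every prime power $Q$ and odd $\ell\ge3$, Lazebnik and Ustimenko \cite{LU} construct a $Q$-regular bipartite graph with $Q^\ell$ vertices on each side and girth at least $\ell+5$. Take $\ell=2h+1$, and let $Q$ be the least power of two that is at least our number of edges. Split this graph into $Q$ perfect matchings, and assign a different matching $\psi_e$ to each of our edges $e$. Replace each of our vertices $v$ by vertices $(v,s)$ for $1\le s\le Q^\ell$. Replace each edge $e=vv'$, with $v$ on the $E$ side, by the edges joining $(v,s)$ to $(v',\psi_e(s))$. This gives $\Gamma$. The degrees between classes and the relative sizes of the classes are unchanged. A cycle of $\Gamma$ projects to a closed non-backtracking walk in the graph of \cite{LU}. So $\Gamma$ is simple and has girth greater than $2h+1$. Let $F^+=F_{h+1}$ and $F^-=F_h$.

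For part 1, let all vertices have the same $0$-view, and let the $(s+1)$-view of a vertex be the multiset of the $s$-views of its neighbors. Views are constant on each class, and the $(s+1)$-view determines the $s$-view. We show by induction on $i\le h-1$ that all classes $F_j$ with $j>i$ have the same $2i$-view. Suppose this holds for $i$. A vertex of $E_j$ with $j\ge i+2$ has $a_l$ neighbors in $F_l$ for each $l\le i$. Its other $a_{i+1}+\dots+a_{h+1}$ neighbors lie in classes $F_l$ with $l>i$. So all these vertices have the same $(2i+1)$-view. A vertex of $F_j$ with $j\ge i+2$ has $\Delta$ neighbors, all among these vertices, which completes the induction. Thus $F^+$ and $F^-$ have the same $(2h-2)$-view, and hence the same $h$-view. The balls are trees, and matching children with equal views, level by level, gives an isomorphism.

For part 2, let $n_\infty=k\Delta$ be the number of points in the copies of $E_\infty$. Since $\sum_ic_i\le\Delta$, there are at most $2n_\infty/M$ other points. Every vertex of $E_\infty$ has a neighbor in $F^+$, so $\opt\le(1+4/M)n_\infty$. For $i\le h$ we have $c_i\ge a_{i-1}=M\mu_\infty a_i$. Hence a vertex of $F_i$ has at most $\Delta/M$ neighbors in $E_\infty$. It also follows that $|F^-|\ge M|F^+|$, which proves the first claim.

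Compared with a cost of $2$ for each point of $E_\infty$, a center in $F^+$ saves at most $\Delta$ on these points. Any other center saves at most $\max\{2,\Delta/M\}=\Delta/M$. So a solution with $\varphi k$ centers in the copies of $F^+$ costs at least $(2-\varphi-1/M)n_\infty$. If it is $(2-\eps)$-approximate, then $\varphi\ge\eps-9/M\ge6/M$.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that such an algorithm exists and takes $R(n)=o(\log\log n)$ rounds. Let $h=\lfloor(\log N)^{1/4}\rfloor$, so that $\Gamma$ has $N^{o(1)}$ vertices. We first show how to compute $\pi^h$ from a permutation $\pi$ of $2N$ items.

Let each item $v$ carry a bit $z(v)$. Take two copies of $\Gamma$. Choose a uniformly random root $w^+\in F^+$ in the first and a uniformly random root $w^-\in F^-$ in the second. Let $w\mapsto\bar w$ exchange their balls of radius $h$ by an isomorphism. The depth of a vertex in one of these balls is its distance from the root, and all other vertices have depth $h$.

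Build a graph on the pairs $(v,w)$, where $v$ is an item and $w$ is a vertex of the two copies. If $w'$ is a child of $w$ in one of the balls, join $(v,w)$ to $(\pi(v),w')$ when $z(v)=0$, and to $(\pi(v),\bar w')$ when $z(v)=1$. For every other edge $ww'$, join $(v,w)$ to $(v,w')$. Each edge depends on one record $(v,\pi(v),z(v))$. So this graph on $n=N^{1+o(1)}$ vertices, and its table of distances $1$ and $2$, can be built in $O(1)$ rounds.

The graph is isomorphic to $4N$ disjoint copies of $\Gamma$. To see this, take two copies for each item $v$. Map their vertex $w$ of depth $i$ to $(\pi^iv,w)$ if $z(\pi^iv)+\dots+z(\pi^{h-1}v)$ is even, and to $(\pi^iv,\bar w)$ if it is odd. This map is a bijection and preserves edges. In particular, $(v,w^+)$ is the image of $w^+$ if $z(v)+\dots+z(\pi^{h-1}v)$ is even, and of $w^-$ otherwise.

Rename the points by a uniformly random permutation, sort the distance table by the new names, and run the algorithm. Treat an output with more than $k$ centers as empty. Because of the renaming, the probability that a point is chosen depends only on the vertex of $\Gamma$ of which it is the image. Average over the roots and apply Lemma~\ref{lem:gadget}. The point $(v,w^+)$ is chosen with probability at least $3/M$ if the sum is even, and at most $1/M$ if it is odd. Hence $O(M\log N)$ independent parallel runs determine the parities for all $v$, with error probability at most $N^{-2}$. If $z(v)$ is the exclusive or of the $j$-th bits of $v$ and $\pi(v)$, the parity reveals the $j$-th bit of $\pi^h(v)$. Treating all bits in parallel, we compute $\pi^h$ in $O(R(n)+1)$ rounds.

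Now take an instance of the cycle problem on $N$ vertices. Let $\pi$ send each of its $2N$ directed edges to the next edge in the same direction. There are two cycles if and only if $\pi^{N/2}$ is the identity. Composing two permutations takes $O(1)$ rounds. We compute $\pi^0,\dots,\pi^{h-1}$, and then compute $\pi^{N/2}$ by Horner's rule in base $h$. This takes
\[
O\big(h+(R(n)+1)\log N/\log h\big)=o(\log N)
\]
rounds on polynomially many machines with memory $N^{\delta+o(1)}$, contradicting the conjecture.
\end{proof}

\section{Conclusion}

Metric $k$-median can be approximated within $2+\eps$ in a constant number of MapReduce rounds with memory $O(n^\delta)$ per machine. Under the one-versus-two cycles conjecture, no constant below $2$ is achievable in this setting. Our constants are far too large for practical use, and it would be interesting to reduce their dependence on $\eps$. Another question is whether the same ratio is possible with subquadratic total memory when the metric is given implicitly.

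\end{document}
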